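# Uniqueness of Random Hyperplane Rounding for MAX CUT, with Applications to Boolean Constraint Satisfaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider schemes that round each vector of a semidefinite relaxation using its bias, any number of Gaussian projections, and shared randomness. We prove that a scheme of this kind whose guarantee on every feasible MAX CUT edge approaches α = .87856… must approach random hyperplane rounding. This holds at every bias in (−1, 1), even when the relaxation has local consistency constraints.

Assuming the Unique Games Conjecture, we derive limits on all polynomial-time algorithms. A Boolean constraint problem containing MAX CUT, of any arity, has approximation threshold α exactly when a suitably oriented random hyperplane achieves α on each of its constraints. For predicates we give the complete list. We also show that, for two graphs on one vertex set, approaching α on the first graph rules out any constant guarantee on the second. Finally, Austrin's positivity conjecture does not extend to problems with two real-valued payoff functions. The hardness gaps are not explicit.

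## 1. Introduction

A Boolean maximum constraint satisfaction problem is specified by a finite set Γ of *payoff functions* $P:\{-1,1\}^k\to[0,\infty)$. An instance of MAX CSP(Γ) applies these functions to weighted tuples of variables, and the goal is an assignment of largest total payoff. A payoff with values in $\{0,1\}$ is a *predicate*. MAX CUT is the problem given by the predicate $x\ne y$.

Goemans and Williamson [1995] relax the variables to unit vectors and separate the vectors by a random hyperplane. For MAX CUT and MAX 2SAT this gives the performance guarantee
$$\alpha=\min_{0<\theta\le\pi}\frac2\pi\,\frac{\theta}{1-\cos\theta}=.87856\ldots,$$
and for MAX DICUT it gives .796. The value α is the integrality ratio of the MAX CUT relaxation [Feige and Schechtman 2002]. It is also the best possible guarantee [Khot et al. 2007; Mossel et al. 2010] under the Unique Games Conjecture of Khot [2002], a proof of which has been announced [OpenAI 2026]. We call a problem *UG-hard* if it is NP-hard under that conjecture.

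For other problems the hyperplane has been superseded. Their relaxations contain a vector $v_0$ that represents the value 1, and better algorithms treat $v_i$ according to its *bias* $v_0\cdot v_i$ [Feige and Goemans 1995; Lewin et al. 2002]. Raghavendra [2008] showed that some rounding of this relaxation is optimal for every Γ, up to UG-hardness (see also Raghavendra and Steurer [2009]). That theorem identifies neither the rounding nor the guarantee.

We ask how much freedom is left once the guarantee α on cut constraints is required. One might expect a great deal, since the hard instances of MAX CUT use only bias zero. We show that the only freedom is the choice of which side of the hyperplane represents 1 (Theorem 2.1). Even the distribution of the component of the normal vector along $v_0$ is forced, up to sign. We then turn this into a general hardness theorem (Theorem 4.1), with the following consequences.

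1. If Γ contains the cut predicate, then either an oriented random hyperplane achieves α on every constraint of Γ, or MAX CSP(Γ) is UG-hard to approximate within some constant below α (Theorem 5.1).
2. For predicates, the first case occurs exactly when each one is a constant or, up to negating variables, one of $x$, $x\vee y$, $x\neq y$ and not-all-equal$(x,y,z)$ (Theorem 5.2). Thus the original .878 analysis already covers every predicate that can be added to MAX CUT without loss.
3. In simultaneous MAX CUT on two graphs, it is UG-hard to come sufficiently close to α on one graph while keeping any prescribed constant fraction of the other (Theorem 5.3).
4. For a certain pair of binary payoffs, the positive configurations of Austrin [2010] do not determine the UG-hardness threshold (Theorem 5.4).

The closest earlier result is that of Mossel and Neeman [2015], who show that a nearly optimal rounding of the plain MAX CUT relaxation is close to a hyperplane. That relaxation has no vector $v_0$, so their result corresponds to bias zero, and we use their stability theorem for that case. Edges with nonzero biases and the worst angle were used by Bhangale and Khot [2020] and by Brakensiek et al. [2025], in particular constructions verified by computer. Austrin [2010] and Brakensiek et al. [2023] separated MAX 2AND and MAX DICUT from MAX CUT. Those separations are special cases of (2), although they come with explicit constants and ours do not.

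Section 2 defines the schemes and states the uniqueness theorem, and Section 3 proves it. Section 4 gives the reduction and Section 5 the applications. We close with open questions in Section 6.

## 2. The Rounding Schemes

We use the standard relaxation. It has unit vectors $v_0,v_1,v_2,\dots$ and, for each constraint $C$, a distribution $\mu_C$ on assignments to the variables of $C$:
$$\text{Max }\sum_C w_C\,E_{\mu_C}[P_C]\quad\text{subject to:}\quad v_0\cdot v_i=E_{\mu_C}[x_i],\quad v_i\cdot v_j=E_{\mu_C}[x_ix_j]\quad\forall C,\ \forall i,j\in C.$$

Let $\sigma(b)=\sqrt{1-b^2}$, and write $v_i=b_iv_0+\sigma(b_i)u_i$ with $u_i$ a unit vector orthogonal to $v_0$. A *scheme of dimension $n$* is a random family of measurable functions $F_b:\mathbb R^n\to[-1,1]$, indexed by biases. It draws independent standard Gaussian vectors $r_1,\dots,r_n$ and forms $Z_i=(u_i\cdot r_1,\dots,u_i\cdot r_n)$. It then sets the $x_i$ independently, with means $F_{b_i}(Z_i)$. Threshold roundings have dimension one.

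Throughout, $G$ denotes a standard normal variable. Put
$$L_{g,b}(z)=\operatorname{sgn}\bigl(gb+\sigma(b)z\bigr).$$
An *oriented hyperplane rounding* is a scheme $F_b=L_{g,b}$ in which $|g|$ is distributed as $|G|$. In other words, we draw a Gaussian vector $r$, choose between $r$ and $-r$ by a randomized rule that depends on $v_0\cdot r$, and set $x_i=\operatorname{sgn}(v_i\cdot r)$. The *standard* orientation has $g\ge0$.

Fix $\rho\in(0,1)$ and let $s=\frac2\pi\arcsin\rho$. We study edges with $v\cdot v'=-\rho$. Such an edge has relaxed value $(1+\rho)/2$, and a random hyperplane cuts it with probability $(1+s)/2$. The ratio equals α at $\rho=\rho^*\approx.689$. Let
$$\Omega=\{(b,b'):\ |b+b'|<1-\rho,\ \ |b-b'|<1+\rho,\ \ bb'>-\rho\}.$$
For $(b,b')\in\Omega$, the distribution $(1+bx+b'x'-\rho xx')/4$ has full support, so an edge with these biases is feasible. Corresponding coordinates of its projections $Z,Z'$ have correlation
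$$\frac{-\rho-bb'}{\sigma(b)\sigma(b')}\in(-1,0).$$
Define $A_{b,b'}(F,F')=-E[F(Z)F'(Z')]$. A scheme cuts the edge with probability $\bigl(1+E\,A_{b,b'}(F_b,F_{b'})\bigr)/2$. The quantity $A_{b,b'}(L_{g,b},L_{g,b'})$ is even in $g$, so every oriented hyperplane rounding satisfies
$$E\,A_{b,b'}(L_{g,b},L_{g,b'})=s.\tag{1}$$
Our main theorem is a converse.

**THEOREM 2.1.** *Let $\rho\in(0,1)$, let $B\subset(-1,1)$ be finite, and let $\delta>0$. There are a finite set $\mathcal C\subset\Omega$ and an $\epsilon>0$ with the following property. Suppose a scheme, of any dimension $n$, satisfies*
$$E\,A_{b,b'}(F_b,F_{b'})\ge s-\epsilon\qquad\forall (b,b')\in\mathcal C.$$
*Then it can be coupled with a random unit vector $e\in\mathbb R^n$ and a random real $g$, with $|g|$ distributed as $|G|$, so that*
$$E\,\bigl|F_b(Z)-L_{g,b}(e\cdot Z)\bigr|\le\delta\qquad\forall b\in B.$$

The proof uses three known inequalities.

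**(I)** [Borell 1985]. For $(b,b')\in\Omega$, among functions $F,F':\mathbb R^n\to[-1,1]$ with given Gaussian means, $A_{b,b'}(F,F')$ is maximized by $\operatorname{sgn}(t+z_1)$ and $\operatorname{sgn}(t'+z_1)$, with $t,t'\in[-\infty,\infty]$.

**(II)** [Borell 1985; Mossel and Neeman 2015]. Let $f:\mathbb R^n\to[-1,1]$ have mean zero and let $Z,Z'$ be ρ-correlated. Then $E[f(Z)f(Z')]\le s$. As this quantity tends to $s$, the $L^1$ distance from $f$ to the nearest function $\operatorname{sgn}(e\cdot z)$ tends to zero, uniformly in $n$.

**(III)** [Baernstein and Taylor 1976]. Let κ be bounded and nondecreasing. Among odd functions $f,f'$ from the unit circle to $[-1,1]$, the integral $\iint f(x)f'(x')\kappa(x\cdot x')$ is maximized by $f=f'=\operatorname{sgn}x_1$.

The usual forms of (I) and (II) concern sets. They extend to $[-1,1]$-valued functions by randomizing with one extra Gaussian coordinate.

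## 3. Analysis of the Optimal Schemes

We first prove an exact statement in dimension one. Let $\mathcal B$ be the set of measurable functions $F:(-1,1)\times\mathbb R\to[-1,1]$ that are nondecreasing in the second argument, taken up to null sets. With the weak\* topology of $L^\infty$, this set is compact and metrizable. Write $F_b=F(b,\cdot)$.

**THEOREM 3.1.** *Let $F$ be a random element of $\mathcal B$ with $E\,A_{b,b'}(F_b,F_{b'})\ge s$ for almost every $(b,b')\in\Omega$. Then there is a random real $g$, with $|g|$ distributed as $|G|$, such that almost surely $F_b=L_{g,b}$ for almost every $b$.*

The theorem follows from three lemmas. In the first two, $F$ satisfies its hypothesis. We interpret $L_{\pm\infty,b}$ as the constant $\pm\operatorname{sgn}b$.

**LEMMA 3.2.** *There are $b_0>0$ and a random $g\in[-\infty,\infty]$ such that almost surely $F_b=L_{g,b}$ for almost every $|b|<b_0$.*

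**LEMMA 3.3.** *For this $g$, the variable $|g|$ is distributed as $|G|$.*

**LEMMA 3.4.** *Let $|g|$ be distributed as $|G|$ and let $|b|<1$. Let $f:\mathbb R\to[-1,1]$ be a random function, jointly distributed with $g$. If $E\,A_{b,b'}(f,L_{g,b'})\ge s$ for almost every $b'$ near $-\rho b$, then $f=L_{g,b}$ almost surely.*

PROOF OF THEOREM 3.1. Lemmas 3.2 and 3.3 give the conclusion for $|b|<b_0$. The open set Ω contains $(b,-\rho b)$ whenever $|b|<1$. By Fubini's theorem and Lemma 3.4, the conclusion therefore extends to $|b|<\min(1,b_0/\rho)$. Finitely many repetitions cover $(-1,1)$. □

### 3.1. Small Biases

We test the scheme on a random edge of a sphere of high dimension $d$. Infeasible edges cause an error that is exponentially small in $d$. A fixed neighborhood of bias zero is weighted at a slower exponential rate, so letting $d\to\infty$ yields an exact conclusion there.

Let $(v,v')$ be a uniformly random pair of unit vectors in $\mathbb R^d$ with $v\cdot v'=-\rho$. Let $x,x'$ be their projections on the first two coordinates. Put $R_1=\frac12\min(\rho,1-\rho)$, so that $(-R_1,R_1)^2\subset\Omega$. Constants in this subsection depend only on ρ.

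**LEMMA 3.5.** *There are $c>0$ and a disc $D$, centered at the origin and of radius $R_0<R_1$, such that the following holds for large $d$. We have $\Pr[|x|\ge R_1]=O(e^{-cd})$, and every measurable $f$ from the unit disc to $[-1,1]$ satisfies*
$$-E[f(x)f(x')]\le s+O(e^{-cd})-e^{-cd/2}M\,\Delta(f),$$
*where*
$$M=\int_D|x_1|\,dx,\qquad \Delta(f)=\min_{|u|=1}\int_D|f(x)-\operatorname{sgn}(u\cdot x)|\,|u\cdot x|\,dx.$$

PROOF. We have $\Pr[|x|\ge R_1]=(1-R_1^2)^{(d-2)/2}$, which gives the first claim for small $c$.

Regard $f$ as a function on the sphere, with odd part $f_o$ and even part $f_e$. Let $T$ average a function over the points at inner product ρ. Then
$$-E[f(x)f(x')]=\langle f_o,Tf_o\rangle-\langle f_e,Tf_e\rangle.$$

*The even part.* The eigenvalues $p_k$ of $T$ are the values at ρ of the normalized Gegenbauer polynomials (see Müller [1966]). They satisfy $p_0=1$, $p_1=\rho$, and
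$$p_{k+1}=(1+a_k)\rho p_k-a_kp_{k-1},\qquad a_k=\frac k{k+d-2}.$$
They are also given by $p_k=E\bigl(\rho+i\sqrt{1-\rho^2}\,U\bigr)^k$, where $U$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$.

For $k\le\rho^2(d-2)/4$ we have $a_k\le\rho^2/4$, and induction gives $p_{k+1}\ge(\rho/2)p_k>0$. For larger $k$,
$$|p_k|\le\bigl(\rho^2+\tfrac14(1-\rho^2)\bigr)^{k/2}+\Pr\bigl[|U|>\tfrac12\bigr],$$
which is exponentially small in $d$. Hence $\langle f_e,Tf_e\rangle\ge-O(e^{-cd})$ for small $c$. We now fix $c$.

*The odd part.* Let $y=-x'$. The pair $(x,y)$ has density $W=c_d\,Q_+^{(d-5)/2}$ on the product of two unit discs, where
$$Q=\frac{(1-|x|^2)(1-|y|^2)-(\rho-p)^2}{1-\rho^2},\qquad p=x\cdot y.$$
To see this, take two independent uniform unit vectors. Their projections have densities proportional to $(1-|x|^2)^{(d-4)/2}$ and $(1-|y|^2)^{(d-4)/2}$. Their inner product is $p+\sqrt{(1-|x|^2)(1-|y|^2)}\,t$, where $t$ has density proportional to $(1-t^2)^{(d-5)/2}$. Conditioning the inner product to equal ρ gives the formula.

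Since $(1-|x|^2)(1-|y|^2)\le(1-|p|)^2$, we have $Q\le1$, and therefore $c_d\ge\pi^{-2}$.

For $|x|,|y|<R_1$ we have $p<\rho/2$, so $W$ is nondecreasing in $p$ when the two radii are fixed. On $D\times D$ we have $Q\ge1-2R_0^2/(1-\rho)$. Choose $R_0$ so that this bound is at least $e^{-c}$. Then on $D\times D$, for large $d$,
$$\frac{\partial W}{\partial p}=c_d(d-5)\,Q^{(d-7)/2}\,\frac{\rho-p}{1-\rho^2}\ \ge\ e^{-cd/2}.$$
Thus $W-e^{-cd/2}\,p\,\mathbf 1_{D\times D}$ is still nondecreasing in $p$.

Apply (III) to this kernel on each pair of circles of radii below $R_1$, and integrate over the radii. The function $\ell=\operatorname{sgn}x_1$ has $\langle \ell,T\ell\rangle=s$. With $m=\int_Df(x)\,x\,dx=\int_Df_o(x)\,x\,dx$, we obtain
$$\langle f_o,Tf_o\rangle-e^{-cd/2}|m|^2\le s-e^{-cd/2}M^2+O(e^{-cd}).$$
Finally, $\Delta(f)=M-|m|$, so $M^2-|m|^2\ge M\Delta(f)$. □

PROOF OF LEMMA 3.2. Let $v_0$ be the first coordinate vector, and apply the scheme to the edge $(v,v')$ using a Gaussian vector $r\perp v_0$. The two biases have a joint density, and they lie in Ω except with probability $O(e^{-cd})$. Hence
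$$-E[F(b,Z)F(b',Z')]\ge s-O(e^{-cd}).$$

By rotational symmetry we may take $r$ to be χ times the second coordinate vector, where $\chi=|r|$ is independent of $F$. The scheme then applies the function
$$f_\chi(x)=F\bigl(x_1,\ \chi x_2/\sigma(x_1)\bigr).$$
Lemma 3.5 gives $E\,\Delta(f_\chi)=O(e^{-cd/2})$. Since χ lies in $[\sqrt d/2,\,2\sqrt d]$ with probability tending to one, the same bound holds for some fixed $\chi_d$ in that interval. By Markov's inequality and the Borel–Cantelli lemma, almost surely $\Delta(f_{\chi_d})\le e^{-cd/4}$ for all large $d$.

Fix such an outcome, and let $u$ attain the minimum in Δ. Treating the strip $|u\cdot x|<e^{-cd/8}$ separately, we get
$$\int_D|f_{\chi_d}(x)-\operatorname{sgn}(u\cdot x)|\,dx=O(e^{-cd/8}).$$
Substitute $b=x_1$ and $z=\chi_dx_2/\sigma(x_1)$. The Jacobian is $O(\sqrt d)$, and the image of $D$ contains the box $|b|<R_0/2$, $|z|<R_0\sqrt d/4$.

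On the strip $|b|<b_0:=R_0/2$, the function $F$ is therefore a local $L^1$ limit of functions $\operatorname{sgn}(a_1b+a_2\sigma(b)z)$ with $a_1^2+a_2^2=1$. By compactness of the circle, $F$ itself has this form there. Monotonicity in $z$ gives $a_2\ge0$, and we take $g=a_1/a_2$. □

PROOF OF LEMMA 3.3. Let $S(b,b')=E\,A_{b,b'}(L_{g,b},L_{g,b'})-s$. Then $S\ge0$ almost everywhere near the origin. As $b,b'\downarrow0$, the function $S$ tends to $-(1+s)\Pr[|g|=\infty]$. So $g$ is finite almost surely, and $S$ is continuous near the origin.

Let $\cos\theta=-\rho$, and let $v(\phi)$ traverse a great circle with $v_0\cdot v(\phi)=R\cos\phi$, where $R$ is small. The scheme labels $v(\phi)$ by the sign of $(gv_0+r)\cdot v(\phi)$, where $r\perp v_0$ is Gaussian. For almost every $g$ and $r$, the labels of $v(\phi)$ and $v(\phi+\theta)$ differ for a fraction $\theta/\pi=(1+s)/2$ of the angles φ. Hence $S$ has mean zero on each small ellipse $\bigl(R\cos\phi,\,R\cos(\phi+\theta)\bigr)$. It follows that $S$ vanishes near the origin.

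Now take $b'=0$. For standard normals $Z,Y$ of correlation $q$, differentiation in $q$ gives
$$E[\operatorname{sgn}(t+Z)\operatorname{sgn}Y]=\frac2\pi\int_0^q\exp\Bigl(-\frac{t^2}{2(1-u^2)}\Bigr)\frac{du}{\sqrt{1-u^2}}.$$
Put $\Psi(\lambda)=Ee^{-\lambda g^2}-Ee^{-\lambda G^2}$. The identity $S(b,0)=0$ and (1) give, for all small $b$,
$$\int_0^{\rho/\sigma(b)}\Psi\Bigl(\frac{b^2}{2\sigma(b)^2(1-u^2)}\Bigr)\frac{du}{\sqrt{1-u^2}}=0.$$
So Ψ does not have a fixed strict sign on any interval $(0,\lambda_0)$.

Suppose that $Eg^{2k}\ne EG^{2k}$ for some $k$, where the left side may be infinite, and take the least such $k$. Taylor's formula with integral remainder and monotone convergence give
$$\lim_{\lambda\downarrow0}\ (-1)^k\lambda^{-k}\Psi(\lambda)=\frac{Eg^{2k}-EG^{2k}}{k!}\neq0,$$
a contradiction. Thus $g^2$ has the moments of $G^2$, and these determine its distribution. □

### 3.2. Larger Biases

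PROOF OF LEMMA 3.4. Write $\sigma=\sigma(b)$ and $b'=-\rho b+\xi$, with ξ uniform on a small interval centered at zero. Let $X=gb+\sigma Z$ and $X'=gb'+\sigma(b')Z'$. Using $\rho+bb'=\rho\sigma^2+b\xi$, we find that, given $g$, $Z$ and ξ, the variable $X'$ is normal with
$$\text{mean }\ -\rho X+\frac{\xi\,(g-bX)}{\sigma^2}\qquad\text{and variance }\ 1-\rho^2-\frac{\xi^2}{\sigma^2}.$$

At fixed variance, the expected sign of a normal variable is an odd, strictly increasing function of its mean. Pairing ξ with $-\xi$ therefore shows that $U=-E[\operatorname{sgn}X'\mid g,Z]$ has the sign of $X$, and is nonzero when $X\ne0$. By the hypothesis and (1),
$$s\le E[f(Z)U]\le E|U|=E[L_{g,b}(Z)U]=s.$$
Equality forces $f(Z)=\operatorname{sgn}X$ almost surely. □

### 3.3. Schemes of Arbitrary Dimension

PROOF OF THEOREM 2.1. Define the *parent* of a nonzero bias $b$ to be $0$ if $|b|<1-\rho$, and $-\rho b$ otherwise. A bias and its parent form a pair in Ω. Enlarge $B$ to a finite set that contains $0$ and is closed under taking parents.

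Suppose the theorem is false. Let $B_N$ consist of $B$ and the multiples of $1/N$ in $(-1,1)$. For every $N$ there is then a scheme $F^N$ that satisfies the hypothesis on $\Omega\cap B_N^2$ with $\epsilon=1/N$, but violates the conclusion.

*The means.* Choose $t^N(b)\in[-\infty,\infty]$ so that $\operatorname{sgn}(t^N(b)+z)$ has the same mean as $F^N_b$. By (I), these threshold functions also satisfy the hypothesis. Rounding each $b$ toward zero to a multiple of $1/N$ turns them into a random element $\tilde F^N$ of $\mathcal B$.

Along a subsequence, $\bigl(\tilde F^N,(t^N(b))_{b\in B}\bigr)$ converges in distribution to some $\bigl(F,(t(b))_{b\in B}\bigr)$. By Skorokhod's theorem we may place the schemes on one probability space so that this convergence is almost sure.

Let $\psi\ge0$ be continuous with compact support in Ω. The map
$$F\mapsto\iint\psi(b,b')A_{b,b'}(F_b,F_{b'})\,db\,db'$$
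is a quadratic form with an integrable kernel, so it is continuous on $\mathcal B$. On the support of ψ, rounding the biases changes the law of $(Z,Z')$ by $o(1)$ in total variation, uniformly. Hence $F$ satisfies the hypothesis of Theorem 3.1, which supplies $g$.

Now hold $b\in B$ fixed and integrate over $b'$ alone. The same limit argument shows that $\operatorname{sgn}(t(b)+z)$ satisfies the hypothesis of Lemma 3.4, so it equals $L_{g,b}$. Therefore
$$E\,\bigl|E_Z F^N_b-E_ZL_{g,b}\bigr|\to0\qquad\forall b\in B.\tag{2}$$

*The direction.* Let $f^N$ be the odd part of $F_0^N$. The Gaussian noise operator is positive semidefinite, so $A_{0,0}(F_0^N,F_0^N)\le E_Z[f^N(Z)f^N(Z')]$ for ρ-correlated $Z,Z'$. The right side is at most $s$, and its expectation is at least $s-1/N$. By (II), there is a random unit vector $e=e^N$ with $E|f^N(Z)-\operatorname{sgn}(e\cdot Z)|\to0$. Since $|F^N_0-f^N|\le1-|f^N|$, we obtain
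$$E\,|F^N_b(Z)-L_{g,b}(e\cdot Z)|\to0\tag{3}$$
for $b=0$.

Suppose (3) holds for the parent $b'$ of $b$. For any function $f$,
$$A_{b,b'}\bigl(f,\,L_{g,b'}(e\cdot{})\bigr)=E_Z[f(Z)\,U_g(e\cdot Z)],$$
where $U_g$ is bounded by 1 and is strictly increasing, because the correlation is negative. The hypothesis and (1) give
$$E\bigl[\bigl(L_{g,b}(e\cdot Z)-F^N_b(Z)\bigr)\,U_g(e\cdot Z)\bigr]\le o(1).$$
By (2), we may subtract $U_g(-gb/\sigma(b))$ from the second factor. The two factors then have the same sign, so
$$E\Bigl[\,\bigl|L_{g,b}(e\cdot Z)-F^N_b(Z)\bigr|\cdot\bigl|U_g(e\cdot Z)-U_g(-gb/\sigma(b))\bigr|\,\Bigr]\to0.$$
The second factor is positive almost surely, and its distribution does not depend on $N$. This proves (3) for $b$. By induction, (3) holds on all of $B$, contrary to the choice of $F^N$. □

## 4. The Reduction

Let μ be a distribution on $\{-1,1\}^k$ with means $b_1,\dots,b_k$, and let $W$ be a centered Gaussian vector with the covariance of μ. For a payoff $P$, define
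$$h_{P,\mu}(g)=E\,P\bigl(\operatorname{sgn}(gb_1+W_1),\dots,\operatorname{sgn}(gb_k+W_k)\bigr).$$
This is the value of hyperplane rounding on μ, conditioned on $v_0\cdot r=g$.

The next theorem says that a goal which the hyperplane misses on average cannot be reached without losing on the cut. Weights are normalized to sum to one.

**THEOREM 4.1.** *Let $\rho\in(0,1)$. Let $P_1,\dots,P_J$ be payoffs and $\mu_1,\dots,\mu_J$ distributions of full support on their domains. Put $h=(h_{P_j,\mu_j})_{j\le J}$. Let $H:\mathbb R^J\to\mathbb R$ be continuous, and suppose that*
$$E\max\{H(h(G)),\,H(h(-G))\}<0.\tag{4}$$
*Then there are $\Lambda,\epsilon>0$ such that the following problem is UG-hard for every $\delta>0$. Given a weighted graph, and weighted systems $I_j$ of $P_j$-constraints on its vertices, distinguish between these cases:*

*(a) Some assignment $a$ has $\operatorname{cut}(a)\ge\frac{1+\rho}2-\delta$ and $|I_j(a)-E_{\mu_j}P_j|\le\delta$ for all $j$.*

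*(b) Every assignment $a$ has*
$$\Lambda\Bigl(\operatorname{cut}(a)-\frac{1+s}2\Bigr)+H\bigl(I_1(a),\dots,I_J(a)\bigr)\le-\epsilon.$$

The reduction follows the long-code method of Khot et al. [2007] and Raghavendra [2008]. When $H$ is nonlinear there is a further difficulty, because an assignment might use different values of $g$ in different parts of the instance. We prevent this with edges between *independent* points of biases β and $-\beta$, where $\beta=\sqrt\rho$. These edges also have inner product $-\rho$.

Let $B$ consist of $\pm\beta$ and the biases of the $\mu_j$. Extend each $P_j$ multilinearly. Given a finite $\mathcal C\subset\Omega$ and a deterministic family $F=(F_b)$, let $y(F)$ be the vector with the following entries:

- $y_j$, the value of $F$ on $(P_j,\mu_j)$, for $j\le J$;
- $y_c=A_{b,b'}(F_b,F_{b'})$, for $c=(b,b')\in\mathcal C$;
- $y_\pm$, the means of $F_{\pm\beta}$.

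Let $\mathcal K$ be the closed convex hull of these vectors, over all families in all dimensions. For $y\in\mathcal K$, set $y_*=-y_+y_-$ and $H(y)=H(y_1,\dots,y_J)$.

**LEMMA 4.2.** *There are a finite $\mathcal C$, weights $w_c>0$ and an $\epsilon>0$ such that*
$$\sum_{c\in\mathcal C\cup\{*\}}w_c(y_c-s)+H(y)\le-2\epsilon\qquad\forall y\in\mathcal K.$$

PROOF. We claim that, for some $\mathcal C$, no finitely supported random $y\in\mathcal K$ has both $EH(y)\ge0$ and $Ey_c\ge s$ for all $c\in\mathcal C\cup\{*\}$.

Suppose otherwise. Take such a $y$ for each of the sets $\mathcal C$ given by Theorem 2.1 as its parameter δ tends to zero. Up to an arbitrarily small error, $y=E[y(F)\mid y]$ for a finitely supported scheme $F$. Theorem 2.1 applies to $F$ and supplies $g$ with
$$E|y_j(F)-h_j(g)|=o(1),\qquad E|y_\pm(F)\mp m(g)|=o(1),$$
where $m(g)$ is the mean of $L_{g,\beta}$.

Put $\bar m=E[m(g)\mid y]$. The condition $Ey_*\ge s$ gives $E\bar m^2\ge s-o(1)$. On the other hand, $E\,m(g)^2=\frac2\pi\arcsin\beta^2=s$. Hence
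$$E\bigl(m(g)-\bar m\bigr)^2=o(1).$$

The map $m$ is a homeomorphism from $[-\infty,\infty]$ to $[-1,1]$, and each $h_j$ is continuous on $[-\infty,\infty]$. So $h_j(g)$ is within $o(1)$ in $L^1$ of a function of $y$, and hence of $E[h_j(g)\mid y]$. It follows that $E|y_j-h_j(g)|=o(1)$. Then $EH(y)\le EH(h(g))+o(1)$, which is negative by (4). This proves the claim.

The convex hull of the vectors $\bigl((y_c-s)_c,\,H(y)\bigr)$, for $y\in\mathcal K$, is thus a compact set that misses the nonnegative orthant. A strictly separating functional has nonnegative coefficients, and by compactness we can make them all positive. Scaling the last coefficient to one gives the lemma. □

We also need two known statements.

*Unique Games.* An instance is a distribution on the edges $e=(u,w)$ of a bipartite graph, each carrying a permutation $\pi_e$ of $\{1,\dots,R\}$. A labeling ℓ satisfies $e$ if $\ell(u)=\pi_e(\ell(w))$. The conjecture states that for every $\eta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\eta$ from value at most η.

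*Invariance* [Mossel 2010; Isaksson and Mossel 2012]. Given finitely many distributions of full support on Boolean cubes and $\delta'>0$, there are $\tau>0$ and an integer $d_0$ with the following property. For each bias $b$ that occurs, let $f_b:\{-1,1\}^R\to[-1,1]$ have all its degree-$d_0$ influences at most τ, under the product measure of mean $b$. Then there are functions $F_b:\mathbb R^R\to[-1,1]$ such that
$$\Bigl|E\prod_{i\in S}f_{b_i}(x^i)-E\prod_{i\in S}F_{b_i}(Z_i)\Bigr|\le\delta'$$
for each of the distributions μ and each set $S$ of its coordinates. Here $(x^1,\dots,x^k)\sim\mu^{\otimes R}$, and the $Z_i$ are standard Gaussian vectors with the correlations of μ. (The function $F_b$ is the truncated multilinear expansion of a slightly noised $f_b$.)

PROOF OF THEOREM 4.1. Take $\mathcal C$, $w_c$ and ε from Lemma 4.2, and put $\Lambda=2\sum_c w_c$. Let $B'$ be the set of all biases involved. Given a Unique Games instance, create a variable $(w,b,x)$ for each right vertex $w$, each $b\in B'$ and each $x\in\{-1,1\}^R$.

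A distribution μ generates a tuple of variables as follows. Choose a left vertex $u$ from its marginal distribution, then $k$ independent edges $e_i=(u,w_i)$ at $u$, and then $(x^1,\dots,x^k)\sim\mu^{\otimes R}$. Output the variables $(w_i,\,b_i,\,x^i\circ\pi_{e_i})$.

The system $I_j$ is generated in this way by $\mu_j$. To generate an edge of the graph, choose $c$ with probability proportional to $w_c$. If $c=(b,b')$, use the distribution $(1+bx+b'x'-\rho xx')/4$. If $c=*$, generate the two endpoints independently, from the one-bit distributions of means β and $-\beta$.

*Completeness.* Let ℓ have value at least $1-\eta$, and set $a(w,b,x)=x_{\ell(w)}$. The values on a tuple generated by μ are within total variation $k\eta$ of μ. The edges of type $*$ are cut with probability $(1+\beta^2)/2=(1+\rho)/2$. So (a) holds for small η.

*Soundness.* We allow $a$ to take values in $[-1,1]$. Define
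$$f_{u,b}(x)=E_{e=(u,w)}\bigl[a(w,b,x\circ\pi_e)\bigr].$$
The value of a system generated by μ is the average over $u$ of the value of the functions $f_{u,b}$ on $\mu^{\otimes R}$.

Call $u$ *influential* if some $f_{u,b}$ has a coordinate $i$ of degree-$d_0$ influence above τ. By convexity of influences, for a fraction at least $\tau/2$ of the edges at such a $u$, the coordinate $\pi_e^{-1}(i)$ has degree-$d_0$ influence at least $\tau/2$ in $a(w,b,\cdot)$. Each $w$ has at most $2d_0|B'|/\tau$ coordinates of this kind. Label $u$ by $i$, and label $w$ by a random one of these coordinates. This shows that, if the instance has value at most η, the influential vertices have measure at most $4d_0|B'|\eta/\tau^2$.

Apply invariance to every other $u$, and average over $u$. By taking $\delta'$ and then η small, we find $y\in\mathcal K$ whose entries are arbitrarily close to the following quantities: the values $I_j(a)$, the averages of $-a(\cdot)a(\cdot)$ over the edges of each type in $\mathcal C$, and the overall means of $a$ at biases $\pm\beta$. By independence, the corresponding average over edges of type $*$ is then close to $-y_+y_-=y_*$. Lemma 4.2 now gives (b).

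The finitely many real constants in the weights can be replaced by close rationals. To make the variables in each constraint distinct, replace every variable by $N$ copies and use random distinct copies in each constraint. Averaging over copies gives a $[-1,1]$-valued assignment and changes each value by $O(1/N)$. □

## 5. Applications

### 5.1. General Payoffs

For $K\ge1$, let
$$\alpha_K=\min_{-1<\rho\le1}\frac{K+\frac2\pi\arcsin\rho}{K+\rho}.$$
This is the guarantee of the hyperplane for the payoff $K-xy$. The minimum is attained in $(0,1)$. The case $K=1$ is MAX CUT, so $\alpha_1=\alpha$.

**THEOREM 5.1.** *Let Γ be a finite set of nonnegative Boolean payoffs that contains a positive multiple of $K-xy$. Suppose some oriented hyperplane rounding satisfies*
$$E\,h_{P,\mu}(g)\ge\alpha_K\,E_\mu P\qquad\text{for all }P\in\Gamma\text{ and all }\mu.\tag{5}$$
*Then MAX CSP(Γ) has a randomized $(\alpha_K-\epsilon)$-approximation algorithm for every $\epsilon>0$. If no orientation satisfies (5), then MAX CSP(Γ) is UG-hard to approximate within $\alpha_K-\epsilon$ for some $\epsilon>0$.*

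PROOF. If (5) holds, solve the relaxation to sufficient accuracy and round.

Suppose (5) fails for every orientation. An orientation is a measurable function that gives the probability of $g>0$ conditional on $|g|$. These functions form a convex, weak\* compact set, on which each inequality in (5) is affine and continuous. So finitely many pairs $(P_j,\mu_j)$ already exclude every orientation.

By separation, there are $\lambda_j\ge0$ such that the function
$$H(y)=\sum_j\lambda_j\bigl(y_j-\alpha_KE_{\mu_j}P_j\bigr)$$
has $EH(h(g))<0$ for every orientation. Choosing the better sign for each value of $|g|$ gives (4).

The Gaussian vector $(Gb_i+W_i)_i$ can be coupled to vary continuously with μ, and its coordinates are standard normal. So $h_{P,\mu}(G)$ is continuous in μ, in $L^1$. We may therefore give each $\mu_j$ full support while keeping (4).

Apply Theorem 4.1 with the ρ that attains $\alpha_K$. Put the payoff $K-xy$ on the graph with total weight $\Lambda/2$, and give $I_j$ weight $\lambda_j$. Let
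$$V=\frac\Lambda2(K+\rho)+\sum_j\lambda_jE_{\mu_j}P_j.$$
In case (a) the optimum is at least $V-O(\delta)$. In case (b) it is at most $\alpha_KV-\epsilon$, because $K+s=\alpha_K(K+\rho)$. □

### 5.2. Predicates

Call a predicate *basic* if, after deleting irrelevant variables and negating some of the others, it is a constant, $x$, $x\vee y$, $x\ne y$, or not-all-equal$(x,y,z)$. We do not assume that instances may use negated variables.

**THEOREM 5.2.** *Let Γ be a finite set of Boolean predicates that contains $x\neq y$. If every predicate in Γ is basic, then MAX CSP(Γ) has a randomized $(\alpha-\epsilon)$-approximation algorithm for every $\epsilon>0$. Otherwise it is UG-hard to approximate within $\alpha-\epsilon$ for some $\epsilon>0$.*

PROOF. A basic predicate is a nonnegative combination of terms $1\pm x_i$ and $1\pm x_ix_j$. The first statement therefore follows from the analysis of Goemans and Williamson [1995].

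Call $P$ *admissible* if
$$E\max\{h_{P,\mu}(G),\,h_{P,\mu}(-G)\}\ge\alpha\,E_\mu P\qquad\text{for all }\mu.$$
By Theorem 5.1, it suffices to show that every admissible predicate is basic. We use only that $\alpha>7/8$.

Admissibility is preserved by negating variables and by identifying variables. It is also preserved by *projection*, that is, by existentially quantifying variables. Indeed, we can extend μ by a satisfying choice whenever there is one, and $P$ is at most its projection.

*Two excluded predicates.* For $x\wedge y$, take $Ex=Ey=Exy=\frac12$. The relaxed value is $5/8$. Since $h$ is increasing, the standard orientation is best. Its value is the probability that three vectors at mutual angles $\pi/3$ lie on one side of the hyperplane, which is $1/2$ [Goemans and Williamson 1995, Lemma 7.3.1]. So $x\wedge y$ is not admissible. Multiplying $(1,x,y)$ by a random sign shows the same for all-equal on three variables.

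Let $P$ be admissible, and let $U$ be the set of its falsifying points. Any two antipodal pairs of points form the domain of a binary predicate obtained from $P$ by negations and identifications. They cannot contain exactly one satisfying point. Hence *either $P(-x)=P(x)$ for all $x$, in which case we call $P$ even, or $U$ contains no antipodal pair.*

Now let $P$ be an admissible, nonbasic predicate of least arity $k$. It depends on all its variables, and $k\ge3$.

*Arity three.* Up to negations, the only even nonbasic predicate is all-equal. So $U$ contains no antipodal pair. Let the two parity classes contain $n_1\ge n_2$ satisfying points. The uniform distribution on the first class has relaxed value $n_1/4$, and $h\equiv(n_1+n_2)/8$. If $n_1>n_2$, the ratio is at most $7/8$. So $U$ has equally many points of each parity. Points of $U$ with opposite parities are adjacent, since they are not antipodal. Thus $U$ is empty, an edge or a face, and $P$ is basic.

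*Arity at least four.* Call a minimal clause implied by $P$ *prime*. It remains prime in every projection that keeps its variables. Proper projections are basic, so a prime clause has either at most three literals or exactly $k$.

Suppose one has $k$ literals. After negations, $P$ is false at $-\mathbf 1$ and true at the $k$ neighbors of $-\mathbf 1$. Identifying two variables leaves a basic predicate that depends on the other $k-2$, so $k\le5$. For standard normals with common correlation $q\ge0$, conditioning on the common component and expanding gives
$$\Pr[\text{all }k\text{ are negative}]\ge2^{-k}\Bigl(1+\binom k2\frac2\pi\arcsin q\Bigr)\ge2^{-k}\Bigl(1+\frac{k(k-1)q}\pi\Bigr).\tag{6}$$
There are two cases.

1. If $P(\mathbf 1)=0$, let μ be uniform on the $k$ neighbors. Then $E x_ix_j=1-4/k$. By (6), for $k=4,5$ the hyperplane outputs $\pm\mathbf 1$ with probability at least $1/8$, whatever the orientation.
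2. If $P(\mathbf 1)=1$, give each neighbor probability $1/(2k-2)$ and give the rest to $\mathbf 1$. The biases vanish and $Ex_ix_j=(k-3)/(k-1)$. By (6), for $k=4,5$ the output is $-\mathbf 1$ with probability above $1/8$.

In both cases the relaxed value is 1, contrary to admissibility. So every prime clause has at most three literals.

Suppose $U$ has no antipodal pair. A prime clause with three literals would make the projection onto its variables a not-all-equal predicate, and this would put an antipodal pair in $U$. So prime clauses have at most two literals, and there are at least two of them. Any two share a literal, since otherwise some point falsifies one while its antipode falsifies the other. Two of them thus have the form $\ell\vee\ell'$ and $\ell\vee\ell''$ on three distinct variables. The projection onto these variables is not basic, a contradiction.

Suppose instead that $P$ is even. Let $S$ be the set of variables of a prime clause, and let $A\subset U$ be the subcube that falsifies it. Write $u^T$ for the point $u$ with the coordinates in $T$ negated. Any $w\in U$ equals $u^T$ for some $u\in A$ and $T\subset S$.

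Let $T'$ be nonempty and disjoint from $S$. We claim that $w^{T'}\in U$. If $T=\emptyset$ or $T=S$, then $w^{T'}$ lies in $A$ or $-A$. Otherwise, negating and identifying variables within $T$, within $T'$ and within the remaining set gives an even ternary predicate that is false at $u$, $u^T$ and $u^{T'}$. It cannot be all-equal up to negations, so it is false at $w^{T'}$ as well. Hence $P$ depends only on $S$, again a contradiction. □

### 5.3. Simultaneous MAX CUT

In simultaneous MAX CUT we are given several weighted graphs on one vertex set, and we seek a cut that is large in all of them. Bhangale et al. [2018] achieve .878 for the minimum of the cut values, for any fixed number of graphs. Bhangale and Khot [2020] showed that α is out of reach, using three graphs. Two graphs suffice, in a strong sense. Let $c^*=(1+\rho^*)/2$.

**THEOREM 5.3.** *For every $\gamma\in(0,1/2)$ there is an $\epsilon>0$ such that, for every $\delta>0$, it is UG-hard to distinguish the following cases for two weighted graphs on one vertex set:*

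*(a) Some cut has value at least $c^*-\delta$ in the first graph and at least $1-\gamma$ in the second.*

*(b) Every cut of value above $\alpha c^*-\epsilon$ in the first graph has value below γ in the second.*

*In particular, the best minimum of the two cut values is UG-hard to approximate within some constant below α.*

PROOF. Let $P$ be the cut predicate. Let μ give probability $\gamma/2$ to $(1,1)$, probability $\gamma/4$ to $(-1,-1)$, and equal probabilities to the other two points. Then $E_\mu P=1-3\gamma/4$. Both biases are positive, so $h_{P,\mu}(g)\to0$ as $|g|\to\infty$. The function $H(y)=\min(0,\,y-\gamma)$ therefore satisfies (4).

Apply Theorem 4.1 with $\rho=\rho^*$. Since $H(y)=0$ whenever $y\ge\gamma$, its case (b) gives ours, with $\epsilon/\Lambda$ in place of ε. For the last statement take $\gamma=1/10$. □

### 5.4. Positive Configurations

A distribution μ on two bits is *positive* for a binary payoff $P$ if the covariance of μ, multiplied by the coefficient of $xy$ in $P$, is nonnegative. Austrin [2010] conjectured that, for a single payoff, the worst case of threshold rounding is attained on positive configurations. These configurations would then determine the approximation threshold. The corresponding statement for two payoffs is false.

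**THEOREM 5.4.** *Let $K=(4-\pi)/(2\pi-4\sqrt2)=1.37\ldots$, and let Γ consist of the nonnegative payoffs*
$$P_1=K-xy,\qquad P_2=2K+x+y-\tfrac1{10}xy.$$
*Standard hyperplane rounding has ratio at least $2\sqrt2/\pi$ on every positive configuration of either payoff. Nevertheless, MAX CSP(Γ) is UG-hard to approximate within some constant below $2\sqrt2/\pi$.*

PROOF. Put $a=2\sqrt2/\pi$ and $u(b)=\frac2\pi\arcsin b-ab$. The function $u$ is odd and is convex on $[0,1]$. Its minimum on $[-1,1]$ is attained at $1/\sqrt2$ and equals $-\kappa$, where
$$\kappa=\frac2\pi-\frac12=(1-a)K=.1366\ldots$$

Let $b_1=Ex$, $b_2=Ey$ and $b_{12}=Exy$. For $P_1$, the rounded value minus $a$ times the relaxed value is $\kappa-u(b_{12})$. This is nonnegative and vanishes at $b_{12}=-1/\sqrt2$, so $\alpha_K=a$. For $P_2$ the difference is
$$2\kappa+u(b_1)+u(b_2)-\tfrac1{10}u(b_{12}).\tag{7}$$

Outside $[.5,.9]$ we have $u\ge\min\{u(-1),u(.5),u(.9)\}>-.12$. So if some $b_i$ lies outside that interval, (7) exceeds $.9\kappa-.12>0$. If both lie inside it and the configuration is positive, then
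$$0\le b_1+b_2-1\le b_{12}\le b_1b_2\le.81.$$
By convexity and $u(.9)<0$, we get $u(b_{12})\le0$. So (7) is again nonnegative.

Now take $x=y$, with mean $1/\sqrt2$. Here (7) equals $-(1-a)/10<0$. The function $h_{P_2,\mu}$ is increasing, so no other orientation does better. Theorem 5.1 gives the hardness. □

## 6. Concluding Remarks

The constants in our hardness results come from compactness, and we have no estimate for them. A quantitative form of Theorem 2.1 would show how much must be given up on MAX CUT for a given departure from the hyperplane. The .878 guarantee for simultaneous MAX CUT suggests that a small sacrifice already buys considerable freedom.

Theorem 5.4 uses two real-valued payoffs. It does not settle Austrin's conjecture for a single payoff, and the exact thresholds of MAX DICUT and MAX 2AND remain open. It would also be interesting to know which other optimal roundings are unique. Any such uniqueness theorem should lead, as in Section 4, to a description of the constraints that can be added to the problem without loss.
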